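# The Memory Cost of No-Repetition in Online Recommendation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a recommendation system remember about a user so that it never shows her the same item twice? We answer this question in the model of Ariu, Ryu, Yun and Proutière, where $m$ statistically identical users arrive at random over $T$ rounds. Each user carries a tag with $S$ possible values, and the algorithm sees her tag instead of her identity. For $m\log^3m\le T\le m^2$, the optimal regret is $\Theta(T/m+Te^{-S/e})$ for every $S$. Hence $e\log m$ tag values, up to an additive constant, are necessary and sufficient to match the order of regret achievable with full user histories. For shorter horizons, the threshold is asymptotically the smaller of $e\log m$ and the number of visits of the busiest user. If repetitions are penalized rather than forbidden, the optimal regret for fixed $S$ drops from $\Theta(T)$ to $\Theta(Tm^{-S/(S+1)})$.

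## 1 Introduction

An online recommendation system should not offer a user an item that she has already received. Ariu, Ryu, Yun and Proutière [1] measured the regret caused by this *no-repetition* constraint when one of $m$ users, chosen uniformly at random, arrives in each of $T$ rounds. The busiest user makes $\overline n$ visits on average, and each of her visits requires a different item. Every untried item costs a constant regret, so the constraint contributes a term of order $\overline n$.

The constraint also costs memory. The algorithms of [1] check each recommendation against the user's history. A visit counter could replace this history, but its range still grows with the horizon. Suppose instead that the record of a user is a field of fixed width, such as a short cookie, which is read and written only when she visits. How does the optimal regret depend on this width?

We call the record a *tag* and let $S$ be its number of values. For both structures of [1] with statistically identical users, we obtain the following answers.

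(i) For $m\log^3m\le T\le m^2$ and every $S\ge1$, the optimal regret is
$$\Theta\Big(\frac Tm+Te^{-S/e}\Big).$$
Thus the regret is $O(T/m)$ if and only if $S\ge e\log m-O(1)$. For a billion users, $e\log m$ values fit in six bits.

(ii) For all $m\le T\le m^2$, there is a sharp threshold $S^*\sim\min\{\overline n,e\log m\}$. Above it, the regret is $O(\overline n+\log^3T)$, the order obtained in [1] for clustered items with unrestricted memory. With only $(1-\eta)S^*$ values, the regret is at least $m^{\eta-o(1)}T/m$. So counting visits is optimal until the coupon collector time $m\log m$, and no more memory is needed afterwards.

(iii) If a repetition is allowed at unit cost, the optimal regret for fixed $S$ and the horizons of (i) is $\Theta(\frac Tm m^{1/(S+1)})$.

The main difficulty lies in the lower bounds. We allow unlimited central memory, so the meaning of a tag can change in every round, and counting configurations does not help. We use potential functions that follow how many users hold each tag and how many items they may have seen. All proofs are in the appendix.

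## 2 Related Work

The closest work is [1], whose models and regret definitions we use. We borrow two ideas from it. Each new item costs a constant regret, and items can be screened by an exploration phase followed by sequential tests (see also [2]). The no-repetition constraint is also studied under latent cluster structures [3, 4, 5] and with adversarial users [6]. These papers place no limit on what is stored about a user. Memory limits in bandits, as in [7], concern the learner's central storage.

Anonymous agents that meet a base station at random are studied in distributed computing [8]. Our clock schedule is related to bounded time-stamps [9] and to the phase clock of Alistarh, Aspnes and Gelashvili [10], a counter modulo $\Theta(\log m)$ analyzed with an exponential potential. The state lower bounds in that literature concern other tasks, such as majority [10] or loosely-stabilising clocks, for which $\Theta(\log\log m)$ states are optimal [11]. Garg and Schneider [12] study the memory that one player needs to avoid repeating a number against an adversary. We know of no earlier trade-off between per-user memory and regret under the no-repetition constraint.

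## 3 Models and Preliminaries

There are $m\ge3$ users and $T\ge m$ rounds. The users $u_1,\dots,u_T$ are independent and uniform. We write $\lambda=T/m$, and logarithms are natural. The catalogue is unlimited, since the number of items that an algorithm needs is part of what we determine.

Each user holds one of $S$ tags, initially the same for everyone. In round $t$, the algorithm sees the tag $s_t$ of $u_t$, recommends an item $i_t$, observes the rating, and writes a new tag for $u_t$. It never sees $u_t$ and cannot change the tags of absent users. It knows $m,T,S$, may randomize, and may remember everything it has observed. It is *admissible* if, almost surely, no user receives an item twice.

### 3.1 Problem structures and regrets

Items have i.i.d. success rates $\rho_i$ with law $\zeta$. Given $\rho_i$, the successive ratings of item $i$ are independent Bernoulli variables with mean $\rho_i$. Rates and ratings are independent of the arrivals.

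**Model A. Clustered items.** The law $\zeta$ gives masses $\alpha_k>0$ to $K\ge2$ values $p_1>p_2\ge\dots\ge p_K$. We set $\mu=p_1$.

**Model B. Unclustered items.** The law $\zeta$ is absolutely continuous, with $x$-quantile $\mu_x$. For a given $\varepsilon\in(0,1)$, we set $\mu=\mu_{1-\varepsilon}$.

In both models the regret is $R(T)=\mathbb E\sum_{t\le T}(\mu-\rho_{i_t})_+$. In Model B this is the satisficing regret of [1]. Constants in regret bounds may depend on $\zeta$ and $\varepsilon$, but not on $m,T,S$ unless we say that $S$ is fixed.

Let $D$ be the number of distinct items recommended, and let $c_0=\mathbb E(\mu-\rho_1)_+\in(0,1]$. The rate of an untried item is independent of the past, so
$$R(T)\ge c_0\,\mathbb E[D].\tag{1}$$

We also consider algorithms that are not admissible. A repeated recommendation is then rated like any other, but incurs a unit penalty. If $F$ is the number of repeated recommendations, the *penalized regret* is $R(T)+\mathbb E[F]$.

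### 3.2 Preliminaries – User arrival process

Let $N_u$ be the number of visits of user $u$, and let $\overline n=\mathbb E[\max_uN_u]$. Admissibility forces $\mathbb E[D]\ge\overline n\ge\lambda$. By [13], as recalled in [1]:

- $\overline n\sim\log m/\log(\log m/\lambda)$ if $\lambda=o(\log m)$;
- $\overline n\sim d_c\log m$ if $\lambda=c\log m$, where $d_c>c$ solves $d\log(d/c)-d+c=1$;
- $\overline n\sim\lambda$ if $\lambda=\omega(\log m)$.

Our bounds involve the exponent
$$I(S,\lambda)=\begin{cases}S/e,& S\le e\lambda,\\ S\log(S/\lambda)-S+\lambda,& S\ge e\lambda.\end{cases}$$

**Lemma 1.** *For real $S>0$, we have $I(S,\lambda)\ge S/e$. Moreover, $I/S$ is non-decreasing in $S$ and $I/S^e$ is non-increasing in $S$.*

Define $S^*$ by $I(S^*,\lambda)=\log m$. If $\lambda\ge\log m$, then $S^*=e\log m$. Since $d_1=e$, the estimates above give $S^*\sim\min\{\overline n,e\log m\}$.

## 4 Regret Lower Bounds

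The bounds in this section hold even if the algorithm knows $\zeta$. They are stated for $D$, and (1) converts them into regret bounds.

### 4.1 Long horizons

**Theorem 1.** *If $T\ge m\log^2m$, every admissible algorithm with $S$ tags satisfies*
$$\mathbb E[D]\ge\frac1{160}\,Te^{-S/e}.$$

The constant $e$ has a simple informal explanation. To use few items, the algorithm must move users along a chain of tags that ends in a rarely held tag. The logarithm of a tag's population falls at rate one per $m$ rounds through departures. It rises at rate $r$ when the tag is fed by another with $r$ times as many holders. These logarithms are bounded, so the ratios $r$ along the chain sum to at most $S$ on average. Since $r\ge e\log r$, the populations along the chain can shrink by a factor of at most $e^{S/e}$.

### 4.2 Arbitrary horizons

**Theorem 2.** *As $m\to\infty$, uniformly over $T\ge m$, $S\ge1$ and admissible algorithms,*
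$$\mathbb E[D]\ge m^{-o(1)}\,Te^{-I(S,\lambda)}.$$

### 4.3 Penalized repetitions

**Theorem 3.** *If $T\ge m\log m$, every algorithm with $S$ tags satisfies*
$$\mathbb E[D+F]\ge e^{-9S}\,\frac Tm\,m^{1/(S+1)}.$$

In particular, a penalized regret of $O(T/m)$ requires $S\ge(\frac13-o(1))\sqrt{\log m}$. So order $\log\log m$ bits per user remain necessary when repetitions are tolerated.

## 5 Algorithms

We separate the avoidance of repetitions from learning. A *schedule* uses the tags to assign each visit to a *slot*. Each slot then shows its own sequence of items, and no item belongs to two slots. If no user is assigned twice to the same slot, the algorithm is admissible. A *private* slot is a new slot that is used only once.

### 5.1 Schedules

**The counter**, for $S\ge e\lambda$. Tags are $0,\dots,S-1$, initially $0$. A visitor with tag $k<S-1$ is assigned to slot $k$ and gets tag $k+1$. A visitor with tag $S-1$ gets a private slot and keeps her tag.

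**The clock**, for $3\le S<e\lambda$. First reduce $S$ to $\lceil e\log m\rceil$ if it is larger. Set
$$b=\lfloor S/e\rfloor,\qquad A=S-1-b,\qquad \tau=\lfloor m/(e-1)\rfloor.$$
Tags are residues modulo $S$, initially $A$. Time is cut into periods $r=0,1,\dots$ of $\tau$ rounds. In period $r$, tag $s$ has *height* $h=(s-r)\bmod S\in\{0,\dots,S-1\}$. For a visitor of height $h$, let $h'=\max\{h,A\}$.

- If $h'<S-1$, she is assigned to slot $r+h'$ and gets tag $r+h'+1\bmod S$.
- If $h'=S-1$, she gets a private slot and keeps her tag.

For $S\le2$, every visit gets a private slot.

**The cyclic counter**, for penalized repetitions. First reduce $S$ to $\lceil\log m\rceil$ if it is larger, and set $v=m^{1/(S+1)}$. Periods last $\lfloor Sm/(ev)\rfloor+1$ rounds. In period $r$, a visitor with tag $s$ is assigned to slot $(r,s)$ and gets tag $s+1\bmod S$.

### 5.2 The Schedule-Explore-and-Test algorithm

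The algorithm, SET, runs one of these schedules and does not know $\zeta$. Let $L=\lceil(\log T)^{3/2}\rceil$.

(a) **Exploration phase.** During the first $2L^2$ rounds, the slot assigned to first-time visitors shows $L$ new items $L$ times each. Every other recommendation is a new item. In Model A, let $\hat p$ be the largest of the $L$ empirical means, minus $(\log T)^{-1/4}$. In Model B, let $\hat p$ be the $\lceil\varepsilon L/2\rceil$-th largest empirical mean. If the samples are incomplete, set $\hat p=0$.

(b) **Test phase.** Each slot starts with a new item. It replaces its current item by a new one as soon as, for some $k$, the first $k$ ratings of that item sum to less than $k\hat p-\sqrt{k\log(2k)}$.

**Theorem 4.** *Let $m\le T\le m^2$. With the counter or the clock (or private slots if $S\le2$), SET is admissible and*
$$R(T)=O\big(\overline n+Te^{-I(S,\lambda)}+\log^3T\big).$$
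*If also $T\ge m\log m$, SET with the cyclic counter has penalized regret $O(\frac Tm m^{1/(S+1)}+\log^3T)$.*

Theorems 1 and 4 give statement (i) of the introduction, and Theorems 3 and 4 give (iii). For (ii), $S\ge S^*$ implies $Te^{-I}\le\lambda\le\overline n$. If $S\le(1-\eta)S^*$, Lemma 1 gives $I\le(1-\eta)\log m$, and Theorem 2 yields $R(T)\ge\lambda m^{\eta-o(1)}$.

## 6 Conclusion

With statistically identical users, the no-repetition constraint requires about $\min\{\overline n,e\log m\}$ states per user. At long horizons, every $e$ missing states multiply the optimal regret by about $e$.

Two questions remain open. Our bounds for penalized repetitions differ by a factor $e^{O(S)}$, so they match only for bounded $S$. We have also not treated clustered users (Model C of [1]), whose tags would need to record preferences as well.

## Broader Impact

Our algorithms avoid repetitions without user identifiers or histories, which may help to reduce data retention. A short tag does not by itself give a formal privacy guarantee.

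## A Preliminaries: Properties of the tag process

**Proof of Lemma 1.** The claims are clear for $S\le e\lambda$. For $k=S/\lambda\ge e$, the ratio $I/S=\log k-1+1/k$ increases from $1/e$. Also
$$\frac{S\,\partial_SI}{I}=\frac{k\log k}{k\log k-k+1}\le e,$$
because $(e-1)k\log k-e(k-1)$ vanishes at $k=e$ and increases afterwards. ∎

**Moves.** In Appendices A–D, we condition on the algorithm's random seed and on the entire rating sequence of every item. These are independent of the arrivals. The algorithm then becomes a deterministic function of the tags it observes. The *history* is the sequence of these tags.

The history determines the number $x(s)$ of holders of each tag $s$. For each occupied tag $s$, it also determines the item $i(s)$ and the new tag $\sigma(s)$ that the next visitor gets if she holds $s$. We call this event the *move from $s$*. Its probability is $x(s)/m$.

Let $y(s)=x(\sigma(s))+\mathbf 1\{\sigma(s)\ne s\}$. The move first lowers the count of $s$ from $x(s)$ to $x(s)-1$. It then raises the count of $\sigma(s)$ from $y(s)-1$ to $y(s)$. This description includes the case $\sigma(s)=s$.

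Let $H(x)=\sum_{k=1}^x1/k$ and $W=\sum_sH(x(s))$. Then $0\le W\le SH(m)$, and the move from $s$ changes $W$ by
$$\Delta W=\frac1{y(s)}-\frac1{x(s)}.\tag{2}$$

**What the holders of a tag have seen.** Let $q(i,s)$ be the expected fraction of holders of $s$ who have received item $i$, given the history. We set it to zero if $s$ is empty.

Given all past users, the law of the next observed tag depends only on the history. Observing this tag therefore says nothing more about the past users, and the visitor is uniform among its holders. Hence the move from $s$ is a repetition with probability $q(i(s),s)$. After the move, $q$ is unchanged at all occupied tags other than $\sigma(s)$, and
$$q'(i,\sigma(s))=\frac{(y(s)-1)\,q(i,\sigma(s))+\tilde q(i)}{y(s)},\qquad \tilde q(i)=\begin{cases}1,&i=i(s),\\ q(i,s),&i\ne i(s).\end{cases}\tag{3}$$

**Levels.** Now suppose that the algorithm is admissible, so that $q(i(s),s)=0$ for all occupied $s$. The *level* of a tag, and of each of its holders, is $\ell(s)=|\{i:q(i,s)>0\}|$. It is at most the number of distinct items recommended so far. By (3), no user's level ever decreases. After the move from $s$, all $y(s)$ holders of $\sigma(s)$ have level at least $\ell(s)+1$.

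Let $G(k)$ be the number of users of level at least $k$. For parameters $a\ge2$ and $B\ge1$, define
$$Q=B(B+1)\sum_{k\ge1}\Big(\frac1{Ba}-\frac1{Ba+G(k)}\Big).$$
Then $Q$ never decreases, and
$$0\le Q\le(B+1)D/a.\tag{4}$$

Before a given round, rank the $J\le S$ occupied tags by non-increasing level. Let $x_j,y_j$ be the values of $x(\cdot),y(\cdot)$ at the $j$-th tag. Set
$$Z_0=a,\qquad Z_j=\max\{x_j+1,\ Z_{j-1}+x_j/B\}.$$
We call $j$ a *record* if $Z_j>Z_{j-1}+x_j/B$. In that case $Z_j=x_j+1$. The sequence $Z_j$ increases, and $BZ_j\ge Ba+x_1+\dots+x_j$. In particular, $Z_J\ge m/B$.

**Lemma 2.** *If $y_j>Z_{j-1}$, the move from the $j$-th tag increases $Q$ by at least $1/Z_{j-1}$.*

**Proof.** Write $Z=Z_{j-1}$, and let $\ell$ be the level of the $j$-th tag. The destination cannot have rank $k<j$, since then $y_j=x_k+1\le Z$. So the $y_j$ users who hold the destination tag after the move all had level at most $\ell$ before it. Hence $G(\ell+1)$ increases by $y_j>Z$. Before the move,
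$$Ba+G(\ell+1)\le Ba+x_1+\dots+x_{j-1}\le BZ.$$
The expression $1/z-1/(z+y)$ decreases in $z$ and increases in $y$. Therefore
$$\Delta Q\ge B(B+1)\Big(\frac1{BZ}-\frac1{(B+1)Z}\Big)=\frac1Z.\qquad∎$$

## B Fundamental limits for long horizons: Proof of Theorem 1

Take $B=3$ and $a=\frac m3e^{-(S+7)/e}$. Since $12e^{7/e}<160$, it suffices to prove $\mathbb E[D]\ge a\lambda/4$. If $a<2$, this follows from $D\ge\lambda$, so assume $a\ge2$.

By (2) and Lemma 2, the move from the $j$-th tag changes $W+Q$ by at least $1/Z_{j-1}-1/x_j$. Thus
$$m\,\mathbb E[\Delta(W+Q)\mid\text{history}]\ge\sum_{j=1}^J\frac{x_j}{Z_{j-1}}-S.\tag{5}$$

If $j$ is not a record, then $e\log(Z_j/Z_{j-1})\le ex_j/(3Z_{j-1})\le x_j/Z_{j-1}$. If $j$ is a record, the inequality $e\log r\le r$ gives
$$e\log\frac{Z_j}{Z_{j-1}}\le\frac{x_j}{Z_{j-1}}+\frac1{Z_{j-1}}.$$
At a record we have $x_j+1>Z_{j-1}+x_j/3$, and so $Z_j-1>\frac32(Z_{j-1}-1)$. Since $Z_0-1\ge1$, the terms $1/Z_{j-1}$ sum to at most $\sum_{k\ge0}(2/3)^k=3$ over all records. Telescoping gives
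$$\sum_j\frac{x_j}{Z_{j-1}}\ge e\log\frac{Z_J}{a}-3\ge e\log\frac m{3a}-3=S+4.$$

Summing (5) over the $T$ rounds and using (4), we obtain
$$4\lambda\le SH(m)+4\,\mathbb E[D]/a.$$
The condition $a\ge2$ implies $S\le e(\log m-1)$. As $H(m)\le\log m+1$, we get $SH(m)\le e\log^2m\le e\lambda$. Hence $\mathbb E[D]\ge(4-e)a\lambda/4\ge a\lambda/4$. ∎

## C Fundamental limits for arbitrary horizons: Proof of Theorem 2

For short horizons, the range $SH(m)$ of $W$ is too large. We replace $W$ by a smoothed count of the tags whose population exceeds a falling threshold.

**Reductions.** Write $I=I(S,\lambda)$. If $\lambda\ge\log^2m$, the claim follows from Theorem 1 and $I\ge S/e$. If $I\ge\log m$, it follows from $D\ge\lambda$. Assume that neither holds.

Fix $\eta\in(0,1)$, and let $S'=(1+\eta)S$ and $I'=I(S',\lambda)$. We show that, for $m$ large enough in terms of $\eta$ alone,
$$\mathbb E[D]\ge m^{1-\eta}e^{-I'}.\tag{6}$$
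Lemma 1 gives $I'\le I+((1+\eta)^e-1)\log m$, and $T\le m\log^2m$. So (6) proves the theorem on letting $\eta\to0$. Since $D\ge1$, we may assume $I'\le(1-\eta)\log m$. All $o(1)$ terms below depend only on $m$ and $\eta$.

Set
$$\lambda'=\min\{\lambda,S'/e\}\ge1/e,\qquad \kappa=S'/\lambda'\ge e,\qquad \gamma=\kappa\log\kappa-\kappa+1\ge1.$$
Then $\gamma\lambda'=I'$ and $\kappa\le e\gamma\le e^2\log m$. The tangent to $e^g$ at $g=\log\kappa$ gives
$$\gamma-1+e^g\ge\kappa g\quad\text{for all }g.\tag{7}$$
We use only the first $T'=\lfloor\lambda'm\rfloor$ rounds.

**The potential.** Let $\theta=(\log m)^{-1/2}$ and $\Psi(z)=1/(1+e^{-\theta z})$. Then $0<\Psi'\le1$ and $|(\log\Psi')'|\le\theta$. Define
$$\beta_t=\log m-(\log m)^{2/3}-e^\theta\gamma t/m,$$
$$f_t(x)=\Psi(\log x-\beta_t),\qquad w_t(x)=xf_t'(x)=\Psi'(\log x-\beta_t).$$
Each $f_t$ is increasing and concave, since $\theta\le1$.

We apply Lemma 2 with $B=\kappa$ and
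$$a=\exp\big(\beta_{T'}-(\log m)^{2/3}\big)=m^{1-o(1)}e^{-I'}\ge m^{\eta-o(1)}.$$
The potential after round $t$ is $V_t=\sum_sf_t(x(s)+1)+Q$. By (4), $0\le V_t\le S+(\kappa+1)D/a$.

**One round.** Fix $t\le T'$ and write $f=f_t$, $w=w_t$. We first replace $f_{t-1}$ by $f_t$ with the counts fixed, and then make the move.

The replacement decreases no term. For an occupied tag, $f_t(x_j+1)-f_{t-1}(x_j+1)$ is the integral of $\Psi'$ over an interval of length $e^\theta\gamma/m$. For large $m$, this interval lies within distance one of $\log x_j-\beta_t$. The gain is therefore at least $\gamma w(x_j)/m$.

By concavity, the move from the $j$-th tag loses at most $f'(x_j)$ at its source. If $y_j\le Z_{j-1}$, it gains at least $f'(Z_{j-1}+1)$ at its destination. Otherwise $Q$ gains at least $1/Z_{j-1}\ge f'(Z_{j-1}+1)$. Hence
$$m\,\mathbb E[V_t-V_{t-1}\mid\text{history}]\ge\sum_jc_j,\qquad c_j=(\gamma-1)w(x_j)+x_jf'(Z_{j-1}+1).$$
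We claim that
$$c_j\ge(1-o(1))\,\kappa\,\big(f(Z_j)-f(Z_{j-1})\big).\tag{8}$$
Since $Z_{j-1}\ge a\to\infty$, we have $f'(Z_{j-1}+1)=(1-o(1))f'(Z_{j-1})$. If $j$ is not a record, then $x_j=\kappa(Z_j-Z_{j-1})$, and concavity gives (8).

If $j$ is a record, let $g=\log(Z_j/Z_{j-1})$ and $w_*=\min\{w(Z_{j-1}),w(Z_j)\}$. Since $x_j=Z_j-1$,
$$c_j\ge(1-o(1))\,w_*(\gamma-1+e^g),\qquad f(Z_j)-f(Z_{j-1})\le w_*\,g\,e^{\theta g}.$$
For $g\le\theta^{-1/2}$, we have $e^{\theta g}=1+o(1)$, and (7) gives (8). For $g>\theta^{-1/2}=(\log m)^{1/4}$ and large $m$, we have $e^{(1-\theta)g}/g\ge e^2\log m\ge\kappa$, which also gives (8).

**Conclusion.** We have $\log Z_J-\beta_t\ge(\log m)^{2/3}-\log\kappa$ and $\log Z_0-\beta_t\le-(\log m)^{2/3}$. As $\theta(\log m)^{2/3}\to\infty$, it follows that $f(Z_J)-f(Z_0)=1-o(1)$. Summing (8) over $j$, and then over $t$, gives
$$(1-o(1))(1+\eta)S=(1-o(1))\frac{\kappa T'}m\le S+\frac{\kappa+1}a\,\mathbb E[D].$$
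For large $m$, therefore, $\mathbb E[D]\ge\eta a/(2\kappa+2)=m^{1-o(1)}e^{-I'}$. This proves (6). ∎

## D Fundamental limits for penalized repetitions: Proof of Theorem 3

Let $v=m^{1/(S+1)}$ and $\omega=e^{-6S}$. Since $T-F\le mD$, we always have $D+F\ge\lambda$. This proves the theorem when $v<8/\omega$, because then $e^{-9S}v\le1$. Assume $v\ge8/\omega$. Then $\omega m\ge\omega v^2\ge v\ge8$.

**A cycle of popular tags.** Call a round *regular* if $\sum_sx(s)/y(s)\le6S$, where the sum is over occupied tags. By (2) and $H(m)\le2\log m$,
$$\mathbb E\sum_{t\le T}\sum_s\frac{x(s)}{y(s)}\le ST+mSH(m)\le3ST.$$
So the expected number of regular rounds is at least $T/2$.

In a regular round, start at a tag with at least $m/S$ holders and iterate $\sigma$. Each step from an occupied tag satisfies
$$\log\frac{x(s)+1}{x(\sigma(s))+1}\le\frac2e\cdot\frac{x(s)}{y(s)}.$$
Sum this inequality up to the first visit of any tag on the path. That tag satisfies $x+1\ge(m/S)e^{-12S/e}\ge2\omega m$, and so $x\ge\omega m$. The path therefore never meets an empty tag. It enters a cycle $z_1\to\dots\to z_k\to z_1$ with $k\le S$, in which every tag has at least $\omega m$ holders. Write $z_0=z_k$.

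**The potential.** For $1\le j\le S$, let $\psi_j(q)=\min\{1,qv^j/2\}$. Define
$$\Phi=\sum_i\sum_{j=1}^S\Phi_{ij},\qquad \Phi_{ij}=\sum_sx(s)\,\psi_j(q(i,s)).$$
Then $0\le\Phi\le SmD$. With $y=y(s)$, the move from $s$ gives
$$\Delta\Phi_{ij}=y\,\psi_j(q'(i,\sigma(s)))-(y-1)\,\psi_j(q(i,\sigma(s)))-\psi_j(q(i,s)).\tag{9}$$
This is non-negative by (3), since $\psi_j$ is concave and non-decreasing.

Consider a regular round, and let $i=i(z_k)$. If $q(i,z_k)\ge v^{-S}$, a repetition occurs with probability at least $\omega v^{-S}=\omega v/m$.

Otherwise, let $j\in\{1,\dots,k\}$ be the first index with $q(i,z_j)<v^{-j}$. The move from $z_{j-1}$ has probability at least $\omega$, and it has $y\ge\omega m\ge v$. It also has $\tilde q(i)\ge v^{-(j-1)}$. For $j>1$ this follows from the choice of $j$, and for $j=1$ we have $\tilde q(i)=1$. Put $\pi=q(i,z_j)v^j/2<1/2$. By (3) and (9),
$$\Delta\Phi_{ij}\ge\min\{y,\ (y-1)\pi+v/2\}-(y-1)\pi-1\ge v/2-1\ge v/4.$$

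In both cases, $F+4\Phi/m$ increases by at least $\omega v/m$ in conditional expectation. It never decreases in any round. Thus $\mathbb E[F]+4S\,\mathbb E[D]\ge\omega v\lambda/2$. The theorem follows from $8S\le e^{3S}$. ∎

## E Performance guarantees of SET: Proof of Theorem 4

Let $M$ be the number of slots used. It depends only on the arrivals. We first bound $\mathbb E[M]$ for each schedule, and then show that $R(T)=O(\mathbb E[M]+\log^3T)$. The first claim of the theorem is trivial for $S\le2$, since then $Te^{-I}\ge Te^{-2/e}$.

**The counter.** No user is assigned twice to a slot. At most $\max_uN_u$ shared slots are used, and user $u$ takes $(N_u-S+1)_+$ private slots. With $g=\log(S/\lambda)\ge1$,
$$\mathbb E(N_u-S+1)_+\le\mathbb E\,e^{g(N_u-S)}\le e^{\lambda(e^g-1)-gS}=e^{-I(S,\lambda)}.$$
Hence $\mathbb E[M]\le\overline n+me^{-I(S,\lambda)}$.

**The clock.** Here $S$ denotes the reduced number of tags, so $3\le S\le m$. Call $r+h$ the *position* of a user of height $h$ in period $r$. When the period changes, her position stays the same, unless $h=0$, in which case it increases by $S$. A user assigned to shared slot $k$ has position at most $k$ before the visit and $k+1$ after it. So she is never assigned to that slot again, whatever the arrivals.

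There are $P=\lceil T/\tau\rceil\le4\lambda$ periods, since $\tau\ge m/3$. We extend the last one to full length. At most $P+b\le5\lambda$ shared slots are used.

To count private slots, fix a user and let $Y=e^{(h-A)_+}\in[1,e^b]$. A visit to a shared slot multiplies $Y$ by $e$. A visit to a private slot leaves $Y=e^b$ unchanged. Over one round, the conditional expectation of the new value is therefore
$$\Big(1+\frac{e-1}m\Big)Y-(e-1)e^b\,\mathbb P(\text{she takes a private slot}\mid\text{past}).$$
Let $Y_r$ and $Y_r'$ be the values at the start and at the end of period $r$. Let $O_r$ be the number of private slots she takes in this period. Since $(1+\frac{e-1}m)^\tau\le e$,
$$\mathbb E[Y_r']\le e\,\mathbb E[Y_r]-(e-1)e^b\,\mathbb E[O_r].$$
When the period changes, $Y_{r+1}\le Y_r'/e+1+e^b\mathbf 1\{h=0\}$, where $h$ is her height at the end of period $r$.

Her height starts at $A$, exceeds $A$ after each visit, and falls by at most one per period. So $h=0$ requires $r\ge A$ and no visit during the last $A$ periods. Since $S(1-1/e)-1\le A\le m$,
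$$\mathbb P(h=0)\le e^{-A\tau/m}\le e^{-A/(e-1)+A/m}\le e^{2-S/e}.$$
Combining these inequalities,
$$(1-1/e)\,e^b\,\mathbb E[O_r]\le\mathbb E[Y_r]-\mathbb E[Y_{r+1}]+1+e^{b+2-S/e}.$$
We sum over $r$, using $Y_0=1\le Y_P$ and $e^{-b}\le e^{1-S/e}$:
$$\sum_r\mathbb E[O_r]\le\frac{e+e^2}{1-1/e}\,Pe^{-S/e}\le16Pe^{-S/e}.$$
Summing over users gives $\mathbb E[M]\le5\lambda+64Te^{-S/e}$. If $S$ was reduced, the last term is at most $64\lambda$. In either case, $\mathbb E[M]\le69(\lambda+Te^{-I})$, with $I$ evaluated at the original number of tags.

**The cyclic counter.** We have $M\le ev\lambda+S$. A repetition requires the visitor to have made at least $S$ earlier visits in the same period. The period contains at most $Sm/(ev)$ earlier rounds. By $\binom kS\le(ek/S)^S$, this event has probability at most $v^{-S}=v/m$. Hence $\mathbb E[F]\le v\lambda$. Since $S\le2\lambda$, we obtain $\mathbb E[M+F]=O(v\lambda)$. If $S$ was reduced, then $v\le e$, so this bound also holds with the original value of $v$.

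**Exploration phase.** We may assume that $m$ is large. This phase costs at most $2L^2=O(\log^3T)$. As $T\le m^2$, it ends within the first period, so all its first-time visitors share one slot. The probability that more than $L^2$ of its rounds are return visits is at most $2^{2L^2}(2L^2/m)^{L^2}\le1/T$. Outside this event, the samples are complete.

We claim that there is a constant $\delta>0$ such that, with probability $1-O(1/T)$, the value $\hat p$ satisfies
$$\zeta([\hat p,1])\ge\delta,\qquad\text{and}\qquad \rho\le\hat p-\delta\ \text{ for $\zeta$-almost every }\rho<\mu.\tag{10}$$

In Model A, Hoeffding's inequality shows that all $L$ empirical means are within $(\log T)^{-1/4}$ of their rates, except with probability $2L/T^2$. Some sampled item has rate $p_1$, except with probability $(1-\alpha_1)^L$. When both events hold, $p_1-2(\log T)^{-1/4}\le\hat p\le p_1$. This gives (10) with $\delta=\min\{\alpha_1,(p_1-p_2)/2\}$.

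In Model B, the empirical means are i.i.d., and their law converges weakly to the atomless law $\zeta$. The probabilities that one of them exceeds $\mu_{1-\varepsilon/4}$ and $\mu_{1-3\varepsilon/4}$ thus tend to $\varepsilon/4$ and $3\varepsilon/4$. By Hoeffding's inequality, $\mu_{1-3\varepsilon/4}\le\hat p\le\mu_{1-\varepsilon/4}$, except with probability $e^{-\Omega(L)}=O(1/T)$. This gives (10) with $\delta=\min\{\varepsilon/4,\ \mu_{1-3\varepsilon/4}-\mu_{1-\varepsilon}\}$.

The failure of (10) contributes $O(1)$ to the regret.

**Test phase.** Condition on the arrivals and on a value $\hat p$ satisfying (10). We bound the regret that one slot would incur if it were used forever.

By Hoeffding's inequality, an item with $\rho\ge\hat p$ is ever replaced with probability at most $\sum_{k\ge1}(2k)^{-2}<1/2$. So each new item is kept forever with probability at least $\delta/2$, and the slot tries at most $2/\delta$ items on average.

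An item generates regret only if $\rho\le\hat p-\delta$. Its expected number of recommendations is then at most
$$C_\delta=1+\sum_{k\ge1}\exp\Big(-\frac2k\big(k\delta-\sqrt{k\log(2k)}\big)_+^2\Big)<\infty.$$
Whether an item is tried depends only on the earlier items of its slot. The expected regret of the slot is therefore at most $2C_\delta/\delta$.

Summing over slots gives $R(T)=O(\mathbb E[M]+\log^3T)$. Together with the bounds on $\mathbb E[M]$ and $\mathbb E[F]$, this proves the theorem. ∎
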